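# Joint Identification, Transmission, and Sensing with Noiseless Feedback and Many Addressees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholamian, Mross, Ferrara, Jorswieck, and Deppe showed that a transmitter with noiseless feedback can address one of doubly exponentially many receivers at the output-entropy rate, while sending it data at the mutual-information rate and sensing the channel state. We determine how far this extends when $K=o(n)$ receivers are addressed in one block of length $n$, each with its own independent uniform message. We assume finite alphabets, i.i.d. states, and an averaged channel of positive capacity $C$. Errors are averaged over messages and maximized over addressees. We obtain a single-letter capacity-distortion region in terms of $\rho=\lim (K\log K)/n$. For $\rho=0$, it equals the single-addressee region. If $\rho>0$, the data rate is positive, and no input has a deterministic output, then the identification capacity is strictly smaller. On a binary symmetric channel with $\rho\ge C$ and data rate $C$, it falls from $1$ to $C$, a value achievable without feedback. The optimum can require two input distributions, one of which violates the sensing constraint. The converse finds, in any sufficiently large family of decoders, $K$ decoders that do little better than independent guessing.

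## I. Introduction

A receiver that only asks whether it is being called needs much less information than one that must learn who is being called. Ahlswede and Dueck showed that $n$ uses of a channel of capacity $C$ can serve about $2^{2^{nC}}$ such receivers [1]. Han and Verdú showed that the called receiver can be given a message of rate $C$ in the same block [2].

Noiseless feedback turns the channel noise into common randomness and raises the identification rate to the output entropy [3]. This gain survives when data are added [4] and when the transmitter must estimate a channel state [5]. Gholamian et al. [6] treated the three tasks together. Their region is the union of the rectangles
$$R_{\rm T}\le I(P;\bar W),\qquad R_{\rm ID}\le H(P\bar W)\tag{1}$$
over the input distributions $P$ that meet the sensing constraint, where $\bar W$ is the state-averaged channel. The tasks thus interact only through the choice of $P$. Related recent work considers identification and sensing with noisy feedback [7] and second-order identification rates [8].

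In all of these results, a block has one addressee. Yamamoto and Ueda [9] constructed codes that call a fixed number of receivers, with variants for ranks, a common message, and feedback. They did not prove a converse. Individual messages for many users are studied in downlink massive random access [10], [11], where addressing is almost free. That model has a noiseless link, variable-length codes, and a random set of addressees.

Here we keep the channel, feedback, and sensing model of [6], and let the transmitter address any $K=o(n)$ receivers. Each of them has its own independent uniform message, and the sum rate is $R_{\rm T}$.

Our main result is the capacity-distortion region of this model when $\bar W$ has positive capacity and $(K\log K)/n\to\rho\in[0,\infty]$. To describe it, split the data into the unordered collection of messages and the assignment of messages to receivers. The assignment has rate $r=\min\{R_{\rm T},\rho\}$. An optimal code sends the collection first and the assignment second. The first phase contributes its output entropy to the identification rate, but the second contributes only its mutual information. Consequently, (1) extends to $K=o(n/\log n)$ addressees. At positive data rates it extends no further, provided that no input has a deterministic output.

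The achievability proof uses the codebook search of [10], with the first-phase output as a seed. The main difficulty is the converse. We must exclude, among other schemes, sending the messages in the order of the identities and then cheaply telling each addressee its rank. The closest earlier lower bound is that of Assadi, Farach-Colton, and Kuszmaul [12]. They show that announcing ranks costs $\Omega(K\log K)$ bits in a population of size $N$ with $\log\log N$ of order $K^2\log K$. We need the exact leading constant at $\log\log N=O(n)$, and one set of addressees must be hard for exponentially many feedback histories at once. Lemma 3 provides such a set.

Section II states the model, the theorem, and its consequences. Section III contains four lemmas, which are combined in Section IV to prove the theorem. Section V lists open questions.

## II. System Model and Main Result

The alphabets $\mathcal X,\mathcal S,\mathcal Y$ are finite, and the channel $W_S(y|x,s)$ is memoryless. The states are i.i.d. with law $P_S$, and no terminal observes them. Put
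$$\bar W(y|x)=\sum_sP_S(s)W_S(y|x,s).$$
We write $I(P)=H(P\bar W)-H(\bar W|P)$ for the mutual information and $C=\max_PI(P)$. Logarithms are binary, and $[N]=\{1,\dots,N\}$.

### A. Feedback

A deterministic strategy $f$ sets $X_t=f_t(Y^{t-1})$ for $t\in[n]$. A randomized strategy is a distribution over deterministic ones. All receivers observe the same output $Y^n$.

### B. Sensing

The transmitter computes an estimate $\hat S^n$ from $(X^n,Y^n)$. For a distortion function $d:\mathcal S\times\mathcal S\to[0,\infty)$, let
$$d^\star(x)=\sum_y\min_{\hat s}\sum_sP_S(s)W_S(y|x,s)d(s,\hat s),\qquad d^\star(P)=\sum_xP(x)d^\star(x).$$
Under any strategy, the law of $S_t$ given $(X^n,Y^n)$ is proportional to $P_S(s)W_S(Y_t|X_t,s)$. Hence, as in [6, Lemma 1],
$$\frac1n\sum_t\mathbb E\,d(S_t,\hat S_t)\ \ge\ \frac1n\sum_t\mathbb E\,d^\star(X_t),\tag{2}$$
with equality for the symbolwise Bayes estimator. Put $D_{\min}=\min_xd^\star(x)$ and $C(D)=\max\{I(P):d^\star(P)\le D\}$.

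### C. Identification, Transmission, and Sensing

There are $N>K$ receivers. An *address list* $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$ consists of distinct elements of $[N]$. The message vector $\mathbf m$ is uniform on $[M]^K$, and $m_i$ is meant for receiver $\alpha_i$. Each receiver knows only its own identity.

**Definition 1.** An $(n,N,M,K,\lambda_1,\lambda_2,D)$ code consists of a randomized strategy for each $(\boldsymbol\alpha,\mathbf m)$, a state estimator, and decoders
$$g_\alpha:\mathcal Y^n\to\{0,1,\dots,M\},\qquad\alpha\in[N],$$
where $0$ means "not addressed." For every address list $\boldsymbol\alpha$ and every receiver $\beta$ outside it, we require
$$\Pr\{g_{\alpha_i}(Y^n)\ne m_i\text{ for some }i\}\le\lambda_1,\tag{3}$$
$$\Pr\{g_\beta(Y^n)\ne0\}\le\lambda_2.\tag{4}$$
Both probabilities include the average over $\mathbf m$. For every $(\boldsymbol\alpha,\mathbf m)$, the left side of (2) must be at most $D$.

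For $K=1$, this is the code of [6]. We also consider the weaker per-receiver criterion
$$\frac1K\sum_{i=1}^K\Pr\{g_{\alpha_i}(Y^n)\ne m_i\}\le\lambda_1.\tag{5}$$

**Definition 2.** Fix a sequence $(K_n)$. A nonnegative pair $(R_{\rm ID},R_{\rm T})$ is *achievable at distortion $D$* if there are $(n,N_n,M_n,K_n,\lambda_{1,n},\lambda_{2,n},D_n)$ codes with $\lambda_{1,n},\lambda_{2,n}\to0$, $\limsup D_n\le D$, and
$$\liminf\frac{\log\log N_n}{n}\ge R_{\rm ID},\qquad\liminf\frac{K_n\log M_n}{n}\ge R_{\rm T}.$$

We usually omit the index $n$.

**Theorem 1.** *Let $C>0$ and $D\ge D_{\min}$. Suppose that $K_n=o(n)$ and $(K_n\log K_n)/n\to\rho\in[0,\infty]$. Write $r=\min\{R_{\rm T},\rho\}$. A nonnegative pair $(R_{\rm ID},R_{\rm T})$ is achievable at distortion $D$ if and only if there are $\tau\in[0,1]$ and input distributions $P_1,P_2$ such that*
$$
\begin{aligned}
\tau d^\star(P_1)+(1-\tau)d^\star(P_2)&\le D,\\
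R_{\rm T}-r&\le\tau I(P_1),\\
r&\le(1-\tau)I(P_2),\\
R_{\rm ID}&\le\tau H(P_1\bar W)+(1-\tau)I(P_2).
\end{aligned}\tag{6}
$$
*The region is the same if (3) is replaced by (5).*

For every $\rho$, the feasible data rates form the interval $[0,C(D)]$. One direction follows from the concavity of $I$, and the other from taking $P_1=P_2$. For $R_{\rm T}$ in this interval, let $C_\rho(R_{\rm T},D)$ be the largest achievable $R_{\rm ID}$. Put $H_{\min}=\min_xH(\bar W(\cdot|x))$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $0\le R_{\rm T}\le C(D)$.*

*(a) The value $C_0(R_{\rm T},D)$ equals the single-addressee value*
$$\max\{H(P\bar W):d^\star(P)\le D,\ I(P)\ge R_{\rm T}\}.$$

*(b) For every $\rho$,*
$$C_\rho(R_{\rm T},D)\le C_0(R_{\rm T},D)-\frac{H_{\min}}{C}\min\{R_{\rm T},\rho\}.$$
*In particular, if $H_{\min}>0$ and $R_{\rm T}>0$, the single-addressee value is retained exactly when $K_n=o(n/\log n)$.*

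*(c) Let $\rho\ge C(D)>0$. Suppose either that $C(D)=C$, or that no row of $\bar W$ equals $P\bar W$ for a distribution $P$ attaining $C(D)$. Then $C_\rho(C(D),D)=C(D)$, and this is achieved by codes that use the feedback only for sensing.*

*Proof.* Given a solution of (6), put $P=\tau P_1+(1-\tau)P_2$. Then $d^\star(P)\le D$. By concavity, $I(P)\ge R_{\rm T}$ and
$$H(P\bar W)\ge\tau H(P_1\bar W)+(1-\tau)I(P_2)+(1-\tau)H_{\min}.$$
Also $1-\tau\ge r/C$. This proves (b) and the upper bound in (a). Taking $\tau=1$ completes (a).

In (c), we have $(1-\tau)I(P_2)\ge C(D)$. If $C(D)=C$, this forces $\tau=0$. In the other case,
$$C(D)\ge I(P)\ge\tau\sum_xP_1(x)D_{\rm KL}\big(\bar W(\cdot|x)\,\|\,P\bar W\big)+(1-\tau)I(P_2).$$
So $P$ attains $C(D)$, all the divergences are positive, and again $\tau=0$. With $\tau=0$, the encoder of Section IV-A does not use feedback. ∎

**Example 1.** Let $Y=X\oplus S$ with $S\sim\mathrm{Bern}(\delta)$, $0<\delta<1/2$, and Hamming distortion. Then $d^\star\equiv0$ and $C=1-h_2(\delta)$, where $h_2$ is the binary entropy. Uniform inputs with $1-\tau=r/C$ meet the bound in Corollary 1(b), so
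$$C_\rho(R_{\rm T},D)=1-\frac{h_2(\delta)}{1-h_2(\delta)}\min\{R_{\rm T},\rho\}.$$
At $R_{\rm T}=C$, the identification capacity decreases linearly from $1$ to $C$ as $\rho$ grows from $0$ to $C$. The loss factor $1/C$ is unbounded as $\delta\to1/2$.

**Example 2.** Let $Y=XS$ with binary $X$, $S\sim\mathrm{Bern}(1/2)$, and Hamming distortion. For $P(1)=\xi$,
$$H(P\bar W)=h_2(\xi/2),\qquad I(P)=h_2(\xi/2)-\xi,\qquad d^\star(P)=(1-\xi)/2.$$
The capacity $C=\log(5/4)$ is attained only at $\xi=2/5$. Take $R_{\rm T}=C/2$ and $D=3/20$. The choice $\xi=4/5$ shows that $C_0(R_{\rm T},D)>0.97$.

Now let $\rho\ge C/2$ and put $b=(1-\tau)I(P_2)\ge C/2$. Since $1-\tau\ge b/C$, the last bound in (6) is at most
$$1-b/C+b\le(1+C)/2\approx0.661.$$
Equality holds exactly for $\tau=1/2$, $P_1(1)=1$, and $P_2(1)=2/5$. This choice has distortion $D$, so it is the unique optimizer. Here $I(P_1)=0$ and $d^\star(P_2)=2D$. Thus neither distribution is admissible in the single-addressee formula.

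**Remark 1.** If $R_{\rm T}>0$ and each message has about $c\log n$ bits, then $\rho=R_{\rm T}/c$. The transition therefore occurs at logarithmic message length.

**Remark 2.** When $K/N\to0$, vanishing errors in (3) and (4) already force $K=o(n)$. To see this, choose the address list uniformly and put $\delta^2=\lambda_2+K/N$. With probability at least $1-\delta$, at most a fraction $\delta$ of all receivers accept $Y^n$. A fixed output with this property is accepted by the whole list with probability at most $\delta^K$. Hence $1-\lambda_1-\delta\le|\mathcal Y|^n\delta^K$, where $\delta\to0$.

## III. Auxiliary Lemmas

The first lemma is the constant-composition coding theorem.

**Lemma 1** ([13, Ch. 10]). *Let $P^{[n]}$ be $n$-types converging to $P$. Suppose that $L_n\equiv1$ or $\limsup\frac1n\log L_n<I(P)$. Then there are codes for $\bar W$ with $L_n$ codewords, all of type $P^{[n]}$, whose maximal error probability tends to zero.*

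The second lemma bounds what a feedback strategy can accomplish after a given time. It applies the feedback typicality of [4], [6] separately to several segments of the block.

Fix an integer $B$ and divide $[n]$ into $B$ consecutive segments, of lengths $n_j\in\{\lfloor n/B\rfloor,\lceil n/B\rceil\}$. The *profile* $\sigma=(P^{(1)},\dots,P^{(B)})$ of $x^n$ lists its types on the segments. There are at most $(n+1)^{B|\mathcal X|}$ profiles. Write $I_j=I(P^{(j)})$ and $H_j=H(P^{(j)}\bar W)$.

Call $(x^n,y^n)$ *typical* if $\bar W(y_t|x_t)>0$ for all $t$ and, for all $j,x,y$, the number of occurrences of $(x,y)$ in segment $j$ is within $n^{3/4}$ of $n_jP^{(j)}(x)\bar W(y|x)$. Let $G_\sigma$ be the event that $(X^n,Y^n)$ is typical and $X^n$ has profile $\sigma$. For an output word $u$ on the first $k$ segments, let $[u]\subseteq\mathcal Y^n$ be the set of its extensions.

**Lemma 2.** *Under every randomized strategy, $(X^n,Y^n)$ is typical with probability at least $1-B|\mathcal X||\mathcal Y|/\sqrt n$. For every profile $\sigma$ and every $k\in\{0,\dots,B\}$, there is a measure $\nu=\nu_{\sigma,k}$ on $\mathcal Y^n$ with*
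$$\max_u\nu([u])\le2^{\sum_{j>k}n_jI_j+o(n)},\qquad\nu(\mathcal Y^n)\le2^{\sum_{j\le k}n_jH_j+\sum_{j>k}n_jI_j+o(n)},\tag{7}$$
*such that, for every randomized strategy and every $\mathcal E\subseteq\mathcal Y^n$,*
$$\Pr\{G_\sigma,\ Y^n\in\mathcal E\}\le\max_u\nu(\mathcal E\cap[u]).\tag{8}$$
*The $o(n)$ terms depend only on $\bar W$ and $B$. For $k=B$, $\nu$ is the counting measure of a set $\mathcal T_\sigma$ that contains $Y^n$ whenever $G_\sigma$ occurs.*

*Proof.* The variables $\mathbf 1\{X_t=x\}(\mathbf 1\{Y_t=y\}-\bar W(y|x))$ are martingale differences bounded by one. Their sum over a segment has variance at most $n$. Chebyshev's inequality and a union bound give the first claim.

Let $\mathcal T_j$ be the set of output words that occur on segment $j$ in typical pairs of profile $\sigma$. Their types are within $O(n^{-1/4})$ of $P^{(j)}\bar W$. By type counting and uniform continuity of entropy, there is a sequence $\zeta_n=o(n)$ such that
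$$|\mathcal T_j|\le2^{n_jH_j+\zeta_n},\qquad\prod_{t\in\text{segment }j}\bar W(y_t|x_t)\le2^{-n_j(H_j-I_j)+\zeta_n}.$$
The second bound holds for all typical pairs of profile $\sigma$, because the positive entries of $\bar W$ have bounded logarithms.

Let $\mathcal T_\sigma=\mathcal T_1\times\dots\times\mathcal T_B$. Give each of its points the mass $\prod_{j>k}2^{-n_j(H_j-I_j)+\zeta_n}$, and give all other points mass zero. Then (7) holds.

For a deterministic strategy $f$, let $\bar W(u|f)$ be the probability of the prefix $u$. Each $y^n\in[u]$ for which $G_\sigma$ occurs has probability at most $\bar W(u|f)\nu(y^n)$. The left side of (8) is therefore at most $\sum_u\bar W(u|f)\nu(\mathcal E\cap[u])$, and the weights $\bar W(u|f)$ sum to one. Averaging over $f$ proves (8). ∎

The next lemma is the core of the converse. It says that, in an arbitrary family of decoders, suitably sampled members obey a Chernoff bound as though their entries were independent. The intermediate inequality (10) is of Brascamp–Lieb type; see [14] for such inequalities on product spaces. Finding a pseudorandom part of a large set by an extremal choice is a familiar idea, used for example in [15].

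**Lemma 3.** *Let $\Omega$ and $\mathcal A$ be finite sets. Let $w:\Omega\to(0,\infty)$ have total weight $T$, and let $g_1,\dots,g_N:\Omega\to\mathcal A$ be arbitrary. There are a distribution $\pi$ on $[N]$ with*
$$\max_\alpha\pi(\alpha)\le|\mathcal A|^T/N$$
*and distributions $q_\omega$ on $\mathcal A$, $\omega\in\Omega$, with the following property. If $\alpha_1,\dots,\alpha_K$ are i.i.d. with law $\pi$, then for all sets $\mathcal E_\omega\subseteq\mathcal A^K$ and all $t>0$,*
$$\Pr\Big\{\sum_\omega w(\omega)\mathbf 1\big\{(g_{\alpha_i}(\omega))_{i=1}^K\in\mathcal E_\omega\big\}\ge t+2\sum_\omega w(\omega)q_\omega^{\otimes K}(\mathcal E_\omega)\Big\}\le2^{-t}.\tag{9}$$

*Proof.* Among all families $q=(q_\omega)$ of distributions on $\mathcal A$, choose one that maximizes the continuous function
$$Z(q)=\sum_{\alpha=1}^N\prod_\omega q_\omega(g_\alpha(\omega))^{w(\omega)}.$$
The uniform family shows that $Z(q)\ge N|\mathcal A|^{-T}$. Let $\pi(\alpha)$ be the $\alpha$th summand divided by $Z(q)$. Each summand is at most one, which gives the bound on $\pi$.

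For positive functions $\varphi_\omega$ on $\mathcal A$, put $q'_\omega=q_\omega\varphi_\omega/\mathbb E_{q_\omega}\varphi_\omega$. The inequality $Z(q')\le Z(q)$ reads
$$\mathbb E_{\alpha\sim\pi}\prod_\omega\varphi_\omega(g_\alpha(\omega))^{w(\omega)}\le\prod_\omega\big(\mathbb E_{q_\omega}\varphi_\omega\big)^{w(\omega)}.\tag{10}$$

Now let the $\varphi_\omega$ be positive functions on $\mathcal A^K$. Apply (10) to $\alpha_K$ with the other identities fixed, then to $\alpha_{K-1}$, and so on. This yields
$$\mathbb E\prod_\omega\varphi_\omega\big(g_{\alpha_1}(\omega),\dots,g_{\alpha_K}(\omega)\big)^{w(\omega)}\le\prod_\omega\big(\mathbb E_{q_\omega^{\otimes K}}\varphi_\omega\big)^{w(\omega)}.$$
Take $\varphi_\omega=1+\mathbf 1_{\mathcal E_\omega}$, and let $\Sigma$ be the random sum in (9). Since $1+x\le4^x$ for $x\ge0$, we obtain
$$\mathbb E\,2^\Sigma\le2^{2\sum_\omega w(\omega)q_\omega^{\otimes K}(\mathcal E_\omega)}.$$
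Markov's inequality gives (9). ∎

The last lemma shows that i.i.d. guesses rarely reproduce a message vector, even if their distribution is tailored to that vector.

**Lemma 4.** *Let $K\ge2$ and $L=\lceil6K/M+2\log K\rceil$. Call $\mathbf m\in[M]^K$ balanced if no value occurs in it more than $L$ times. A uniform $\mathbf m$ is balanced with probability at least $1-1/K$. If $\mathbf m$ is balanced, $L\le K$, and $0\le\gamma\le1/2$, then every distribution $q$ on $\{0,\dots,M\}$ satisfies*
$$q^{\otimes K}\{\mathbf z:z_i=m_i\text{ for at least }(1-\gamma)K\text{ indices }i\}\le4^K(L/K)^{(1-\gamma)K}.\tag{11}$$

*Proof.* For fixed $i$, the probability that at least $L$ other entries equal $m_i$ is at most $(eK/(LM))^L\le2^{-L}\le K^{-2}$. A union bound over $i$ proves the first claim.

Put $k=\lceil(1-\gamma)K\rceil\ge K/2$. For a set $\mathcal I$ of $k$ indices, balance gives $\sum_{i\in\mathcal I}q(m_i)\le L$. By the arithmetic-geometric mean inequality,
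$$\prod_{i\in\mathcal I}q(m_i)\le(L/k)^k\le2^K(L/K)^{(1-\gamma)K}.$$
There are at most $2^K$ such sets. ∎

## IV. Proof of Theorem 1

We prove achievability under (3) and the converse under (5).

### A. Code Construction

Fix $\tau,P_1,P_2$ and write
$$R^\star=\tau H(P_1\bar W)+(1-\tau)I(P_2).$$
Assume for now that
$$0\le R_{\rm ID}<R^\star,\qquad r<(1-\tau)I(P_2),\qquad\text{and either }R_{\rm T}\le\rho\text{ or }R_{\rm T}-r<\tau I(P_1).\tag{12}$$
Choose $\eta>0$ with $R_{\rm ID}+4\eta<R^\star$ and $r+\eta<(1-\tau)I(P_2)$. If $\tau I(P_1)>0$, also require $R_{\rm T}-r+\eta<\tau I(P_1)$. Set
$$M=\lceil2^{nR_{\rm T}/K}\rceil,\qquad N=K+\big\lceil2^{2^{nR_{\rm ID}}}\big\rceil,\qquad J=\lceil n/K\rceil.$$
Since $K=o(n)$, we have $K\log M=nR_{\rm T}+o(n)$, $J\to\infty$, and $K\log J=o(n)$.

*a) Dictionary and pointers.* We represent $\mathbf m$ by a dictionary $\Delta\in[M]^\kappa$ and a pointer vector $\mathbf p\in[\kappa]^K$ with $m_i=\Delta_{p_i}$.

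- If $R_{\rm T}\le\rho$, take $\kappa=M$, the fixed dictionary $\Delta=(1,\dots,M)$, and $\mathbf p=\mathbf m$.
- If $R_{\rm T}>\rho$, take $\kappa=K$. Let $\Delta$ be the sorted list of messages, and let $p_i$ be the first position of $m_i$ in it. For large $n$ we have $M\ge K$, so the number of dictionaries is $\binom{M+K-1}{K}\le(2eM/K)^K$.

In both cases $\kappa^K=2^{nr+o(n)}$, and there are at most $2^{n(R_{\rm T}-r)+o(n)}$ dictionaries.

*b) Phase I (dictionary and common randomness).* The encoder draws $\ell$ uniformly from $[L_1]$, where
$$L_1=\big\lceil2^{n(\tau I(P_1)-R_{\rm T}+r-\eta)}\big\rceil.$$
It sends $(\Delta,\ell)$ in $\lfloor\tau n\rfloor$ channel uses, with a code from Lemma 1 whose type tends to $P_1$. If $\tau I(P_1)=0$, this code has one codeword. Let $V$ be the output of this phase, which is the empty word if $\tau=0$.

Let $G_1$ be the event that $(\Delta,\ell)$ is decoded correctly and that $V$ has conditional probability at most $2^{-n(\tau H(\bar W|P_1)-\eta)}$ given the codeword. By Lemma 1 and Chebyshev's inequality, $\Pr(G_1)\to1$.

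On $G_1$, the pair $(V,\mathbf p)$ determines $(\mathbf m,\ell)$. Hence, for all $v$ and $\mathbf a\in[\kappa]^K$,
$$\Pr\{G_1,V=v,\mathbf p=\mathbf a\}\le\frac{2^{-n(\tau H(\bar W|P_1)-\eta)}}{M^KL_1}\le\theta:=2^{-n(\tau H(P_1\bar W)+r-2\eta)}.\tag{13}$$
This phase does not depend on the address list.

*c) Phase II (assignment).* For the remaining channel uses, take a code from Lemma 1 with type tending to $P_2$ and with
$$L_2=\big\lceil2^{n((1-\tau)I(P_2)-\eta)}\big\rceil$$
codewords. Denote its maximal error probability by $\epsilon_n\to0$.

Draw an array $A(\alpha,v,c)$ with independent uniform entries in $[\kappa J]$. It is indexed by identities $\alpha$, first-phase outputs $v$, and $c\in[L_2]$. Define
$$\Gamma_{\boldsymbol\alpha}(v,\mathbf a)=\{c\in[L_2]:A(\alpha_i,v,c)=a_i\text{ for all }i\}.$$
The expected size of this set is
$$\mu=L_2(\kappa J)^{-K}=2^{n((1-\tau)I(P_2)-r-\eta)+o(n)}.$$
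Thus $\mu$ grows exponentially, and
$$\mu/\theta=2^{n(R^\star-3\eta)+o(n)}.\tag{14}$$

Call $(v,\mathbf a)$ *light* for $\boldsymbol\alpha$ if $|\Gamma_{\boldsymbol\alpha}(v,\mathbf a)|<\mu/2$. The encoder knows $V$ through feedback. If $(V,\mathbf p)$ is light, it sends the index $1$. Otherwise it sends a uniformly chosen element of $\Gamma_{\boldsymbol\alpha}(V,\mathbf p)$.

*d) Decoding.* Receiver $\alpha$ decodes a dictionary $\hat\Delta$ and a second-phase index $\hat c$, and reads $a=A(\alpha,V,\hat c)$. It outputs $\hat\Delta_a$ if $a\le\kappa$, and $0$ otherwise. Enlarging the range by a factor $J$ in order to reject outsiders is the device used in Bloomier filters [16].

### B. Achievability

*a) Error probability of the first kind.* Fix $\boldsymbol\alpha$, put $k_0=\lceil1/(n\theta)\rceil$, and consider any set of $k_0$ pairs $(v,\mathbf a)$. The sum of $|\Gamma_{\boldsymbol\alpha}(v,\mathbf a)|$ over this set is a sum of independent indicators, one for each $(v,c)$. Its mean is $k_0\mu$. By the Chernoff bound, all $k_0$ pairs are light with probability at most $e^{-k_0\mu/8}$.

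For large $n$, the total number of pairs is $2^{O(n)}\le e^{\mu/16}$. The array therefore has $k_0$ or more light pairs for $\boldsymbol\alpha$ with probability at most
$$e^{-k_0\mu/16}\le e^{-\mu/(16n\theta)}.\tag{15}$$
If it has fewer, (13) gives
$$\Pr\{G_1,\ (V,\mathbf p)\text{ is light}\}\le(k_0-1)\theta<1/n.$$

Let $G_2$ be the event that $G_1$ occurs and $(V,\mathbf p)$ is not light. If $G_2$ occurs and Phase II is decoded correctly, every addressee outputs its message. So the probability in (3) is at most
$$\lambda_1:=\Pr(G_1^c)+1/n+\epsilon_n\to0.$$

*b) Error probability of the second kind.* Fix $\beta$ outside $\boldsymbol\alpha$, and condition on the rows of $A$ that belong to $\boldsymbol\alpha$. Let $\psi(v,c)$ be the probability that $G_2$ occurs, $V=v$, and $c$ is sent.

On $G_2$, the pair $(v,c)$ determines $\mathbf p$. Hence (13) gives $\psi(v,c)\le2\theta/\mu$, and so $\sum\psi^2\le2\theta/\mu$. Row $\beta$ is independent of $\psi$. By Hoeffding's inequality,
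$$\sum_{v,c}\psi(v,c)\mathbf 1\{A(\beta,v,c)\le\kappa\}\le\frac1J+\frac1{\sqrt n},\tag{16}$$
except with probability at most $e^{-\mu/(n\theta)}$. If (16) holds and there are fewer than $k_0$ light pairs, the probability in (4) is at most $\lambda_1+1/J+1/\sqrt n\to0$.

By (15) and a union bound, the probability that either requirement fails for some $\boldsymbol\alpha$ or $\beta$ is at most
$$2N^{K+1}e^{-\mu/(16n\theta)}.$$
This tends to zero by (14), since $(K+1)\log N\le2^{nR_{\rm ID}+o(n)}$. We fix an array that meets all the requirements.

*c) Sensing distortion.* In each phase, the input has the same type whatever the messages and the feedback are. With the symbolwise estimator, equality holds in (2). The distortion is therefore the same for all $(\boldsymbol\alpha,\mathbf m)$, and it tends to $\tau d^\star(P_1)+(1-\tau)d^\star(P_2)$.

*d) Rates.* The choices of $M$ and $N$ give the required rates. It remains to approximate a solution of (6) by parameters that satisfy (12). Let $0<\varepsilon<1/2$.

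- If $0<R_{\rm T}\le\rho$, replace $R_{\rm T}$ by $(1-\varepsilon)R_{\rm T}$.
- If $R_{\rm T}>\rho$, then $\tau I(P_1)>0$. Put $\tau'=(1-\varepsilon)\tau$ and $(1-\tau')P_2'=\varepsilon\tau P_1+(1-\tau)P_2$. Concavity gives $(1-\tau')I(P_2')>\rho$. Replace $R_{\rm T}$ by $\rho+(1-2\varepsilon)(R_{\rm T}-\rho)$.
- If $R_{\rm T}=0$, let $P^\circ$ achieve $C$. Put $\tau'=(1-\varepsilon)\tau$ and $(1-\tau')P_2'=(1-\varepsilon)(1-\tau)P_2+\varepsilon P^\circ$. Then $(1-\tau')I(P_2')\ge\varepsilon C>0$.

In each case, the last two conditions of (12) hold. The data rate and $R^\star$ decrease by at most $O(\varepsilon)$, and the distortion increases by at most $O(\varepsilon)$. Lower $R_{\rm ID}$ by $O(\varepsilon)$ if necessary. Letting $\varepsilon$ tend to zero slowly with $n$ completes the achievability proof.

### C. Converse Proof

Take a sequence of codes that achieves $(R_{\rm ID},R_{\rm T})$ at distortion $D$ under (4) and (5). Put $\gamma=\sqrt{\lambda_1}\to0$, and define
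$$\mathcal D(\boldsymbol\alpha,\mathbf m)=\{y^n:g_{\alpha_i}(y^n)=m_i\text{ for at least }(1-\gamma)K\text{ indices }i\}.$$
By Markov's inequality, $\Pr\{Y^n\in\mathcal D(\boldsymbol\alpha,\mathbf m)\}\ge1-\gamma$ for every $\boldsymbol\alpha$.

For fixed $\boldsymbol\alpha$, each $y^n$ belongs to at most $2^KM^{\gamma K}$ of these sets. Hence
$$1-\gamma\le|\mathcal Y|^n2^KM^{-(1-\gamma)K},$$
and so $K\log M=O(n)$. In particular, $2^KM^{\gamma K}=2^{o(n)}$.

Pass to a subsequence on which $(K\log M)/n$ converges. Its limit is at least $R_{\rm T}$. Both $r$ and $R_{\rm T}-r$ are nondecreasing in $R_{\rm T}$, so it suffices to prove (6) for this limit. We may therefore assume that $K\log M=nR_{\rm T}+o(n)$.

Fix $\varepsilon>0$, with $\varepsilon<r/2$ if $r>0$. Let $F_\varepsilon$ be the maximum of $\tau H(P_1\bar W)+(1-\tau)I(P_2)$ subject to
$$
\begin{gathered}
\tau d^\star(P_1)+(1-\tau)d^\star(P_2)\le D+\varepsilon,\\
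\tau I(P_1)\ge R_{\rm T}-r-\varepsilon,\qquad(1-\tau)I(P_2)\ge r-2\varepsilon.
\end{gathered}\tag{17}
$$
We will show that (17) is feasible and that $R_{\rm ID}\le F_\varepsilon$.

*a) Relevant profiles.* Apply Lemma 2 with a fixed $B\ge2\log|\mathcal Y|/\varepsilon$, so that $n_jI_j\le\varepsilon n$ for large $n$. Call a profile *relevant* if
$$\sum_jn_jd^\star(P^{(j)})\le n(D+\varepsilon),\qquad\sum_jn_jI_j>n(R_{\rm T}-\varepsilon).$$
By (2) and Markov's inequality, the first condition fails with probability at most $D_n/(D+\varepsilon)$. This step is taken from [6].

If $\sigma$ violates the second condition, then (7) and (8) with $k=0$ give
$$\Pr\{G_\sigma,\ Y^n\in\mathcal D(\boldsymbol\alpha,\mathbf m)\}\le M^{-K}\sum_{\mathbf m}\nu_{\sigma,0}(\mathcal D(\boldsymbol\alpha,\mathbf m))\le2^{-\varepsilon n+o(n)}.$$
There are only polynomially many profiles. Therefore, uniformly over all address lists,
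$$\sum_{\sigma\text{ relevant}}\Pr\{G_\sigma,\ Y^n\in\mathcal D(\boldsymbol\alpha,\mathbf m)\}\ge\frac{\varepsilon}{D+\varepsilon}-o(1).\tag{18}$$
In particular, relevant profiles exist for large $n$.

*b) The case $r=0$.* For a relevant profile, the choice $\tau=1$ and $P_1=\sum_j(n_j/n)P^{(j)}$ satisfies (17). Let $\mathcal T$ be the union of the sets $\mathcal T_\sigma$ over the relevant profiles. By (7) with $k=B$ and concavity of entropy, $|\mathcal T|\le2^{nF_\varepsilon+o(n)}$.

If $N>K(M+1)^{|\mathcal T|}$, then some $K+1$ decoders coincide on $\mathcal T$. Address $K$ of these receivers, and let $\beta$ be the remaining one. On each event in (18), some addressee has a nonzero output, and therefore so does $\beta$. For large $n$, this contradicts $\lambda_2\to0$. Hence
$$\log N\le|\mathcal T|\log(M+1)+\log K,$$
which gives $R_{\rm ID}\le F_\varepsilon$.

*c) The case $r>0$: cutting the block.* For each relevant $\sigma$, let $k$ be the smallest index with
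$$\sum_{j>k}n_jI_j\le n(r-\varepsilon).$$
The full sum exceeds $n(R_{\rm T}-\varepsilon)\ge n(r-\varepsilon)$, so $k\ge1$. By minimality of $k$ and the bound $n_kI_k\le\varepsilon n$,
$$\sum_{j>k}n_jI_j>n(r-2\varepsilon)>0.$$
Also, $\sum_{j\le k}n_jI_j>n(R_{\rm T}-r)$.

Let $\tau n$ be the total length of the first $k$ segments. Let $P_1$ and $P_2$ be the length-weighted averages of the types before and after this cut. By concavity, this triple satisfies (17). Writing $\nu_\sigma=\nu_{\sigma,k}$, we obtain from (7) and concavity that
$$\max_u\nu_\sigma([u])\le2^{n(r-\varepsilon)+o(n)},\qquad\nu_\sigma(\mathcal Y^n)\le2^{nF_\varepsilon+o(n)}.\tag{19}$$

Since $r>0$, both $K$ and $M$ tend to infinity. The number $L$ in Lemma 4 satisfies
$$K/L\ge\tfrac19\min\{M,K/\log K\}.$$
Thus $L\le K$ for large $n$. Moreover, $(K/n)\log M\to R_{\rm T}$, $(K/n)\log(K/\log K)\to\rho$, and $K=o(n)$. Consequently, the bound in (11) satisfies
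$$4^K(L/K)^{(1-\gamma)K}\le2^{-nr+o(n)}.\tag{20}$$

*d) The case $r>0$: a hard address list.* Suppose that $R_{\rm ID}>F_\varepsilon$. Apply Lemma 3 with $\mathcal A=\{0,\dots,M\}$ and
$$\Omega=\{(\sigma,y^n):\sigma\text{ relevant},\ \nu_\sigma(y^n)>0\},$$
$$w(\sigma,y^n)=n^22^{\sqrt n}\,\nu_\sigma(y^n),\qquad g_\alpha(\sigma,y^n)=g_\alpha(y^n).$$
By (19), the total weight is $T\le2^{nF_\varepsilon+o(n)}$.

Draw $\alpha_1,\dots,\alpha_K$ independently from the resulting distribution $\pi$. Two of them coincide with probability at most $K^2(M+1)^T/N$. This tends to zero, because $\log(M+1)=O(n)$ and $\log N\ge2^{nR_{\rm ID}-o(n)}$.

Fix a relevant $\sigma$, a prefix $u$ that ends at its cut, and a balanced $\mathbf m$. For $\omega=(\sigma,y^n)$ with $y^n\in[u]$, let $\mathcal E_\omega$ be the set in (11). For all other $\omega$, let $\mathcal E_\omega$ be empty.

Apply (9) with $t=n^2$ and divide by $n^22^{\sqrt n}$. By (11), (19), and (20), except with probability at most $2^{-n^2}$,
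$$\nu_\sigma\big(\mathcal D(\boldsymbol\alpha,\mathbf m)\cap[u]\big)\le2^{-\sqrt n}+2\cdot2^{n(r-\varepsilon)+o(n)}\,2^{-nr+o(n)}\le2^{1-\sqrt n}\tag{21}$$
for large $n$. There are only $2^{O(n)}$ triples $(\sigma,u,\mathbf m)$. Hence some list $\boldsymbol\alpha$ of distinct identities satisfies (21) for all of them at once.

Address this list. For each balanced $\mathbf m$, apply (8) to the strategy that the code uses for $(\boldsymbol\alpha,\mathbf m)$. Unbalanced vectors have total probability at most $1/K$. The left side of (18) is therefore at most
$$\frac1K+(n+1)^{B|\mathcal X|}\,2^{1-\sqrt n}\to0.$$
This contradicts (18), so $R_{\rm ID}\le F_\varepsilon$.

In both cases, let $\varepsilon\downarrow0$ and take a convergent subsequence of maximizing triples in (17). By continuity, its limit satisfies (6). ∎

## V. Conclusion and Future Work

For finite channels with i.i.d. states and positive averaged capacity, we found the capacity-distortion region with $K=o(n)$ addressees and independent uniform messages. The region of [6] persists for $K=o(n/\log n)$. Beyond that range, assigning messages to receivers takes a positive fraction of the block at any positive data rate, and the channel noise in that fraction adds nothing to the identification rate. When $\rho>0$ and $R_{\rm T}>0$, the converse does not use (4), so the same limit applies even if unaddressed receivers may output anything.

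We have not determined the region when errors are maximized over message vectors. We also leave open the regime in which $K$ is proportional to $n$ and the false-identification probability is a fixed constant.
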